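# Predictive Degrees of Freedom of Interpolating Splines of Growing Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The predictive model degrees of freedom of an interpolating spline can lie on either side of the sample size $n$, depending on the degree of the spline. We determine where the change occurs. For natural splines of degree $2s-1$ on $n$ equally spaced points, the crossing is at $2s=\log n+2\log\log n+3\log\log\log n-0.815\ldots+o(1)$. The cause is a boundary layer of about $(2/\pi^2)s\log s$ points, in which noise is amplified by a factor of up to $e^{s+o(s)}$. The same layer raises the sampling rate needed to recover a sinusoid from $2$ to $2e$ points per wavelength. We also find the exponential growth rate at all higher degrees, up to polynomial interpolation.

## 1 Introduction

Every procedure that interpolates $n$ observations has $n$ degrees of freedom in the sense of Efron (2004). To tell such procedures apart, Luan, Lee and Zhu (2021) introduced the predictive model degrees of freedom. For an interpolant that predicts $\mathbf h_*^\top\mathbf y$ at a random test point $x_*$, it is
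$$
\mathrm{df}_{\rm R}=\frac n2+\frac n2\,\mathrm E\|\mathbf h_*\|^2 .
$$
Thus $\mathrm{df}_{\rm R}>n$ means that the prediction is, on average, noisier than a single observation.

In their Example 3.3, these authors estimated $\mathrm{df}_{\rm R}$ by simulation for natural splines on 21 equally spaced points. The ratio $\mathrm{df}_{\rm R}/n$ rose with the degree and passed 1 between degrees 7 and 9. This suggests a question: at which degree does an interpolating spline use more degrees of freedom than it has observations, and how fast does its complexity grow after that?

Classical results cover two extremes. On the infinite lattice, the Lebesgue constant of spline interpolation grows only logarithmically in the degree (Richards, 1975). The natural spline of the highest possible degree is the interpolating polynomial, whose Lebesgue constant is asymptotic to $2^n/(en\log n)$; see Trefethen and Weideman (1991) for this result of Turetskii and Schönhage. Between the extremes, a spline of degree $2s-1$ reproduces polynomials of degree below $s$. Through the inequality of Coppersmith and Rivlin (1992), as used by Platte, Trefethen and Kuijlaars (2011), this forces an amplification of only $\exp(cs^2/n)$, which says nothing for $s\ll\sqrt n$.

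The closest work to ours concerns splines of fixed degree on a half-line (Schoenberg, 1974; Bejancu, 2000). Related instabilities have been analyzed for Gaussian kernels (Platte and Driscoll, 2005), rational interpolants (Güttel and Klein, 2012) and overparameterized polynomials (Wein and Wojtowytsch, 2026). We know of no sharp results for natural splines whose degree grows with the sample size.

We show that, as $s\to\infty$ with $3s\log s\le n$,
$$
\mathrm{df}_{\rm R}=n-(1+o(1))\frac{n}{8s}+(1+o(1))\frac{\pi\,e^{2s}}{32\gamma^2s^3\log^3s},\tag{1.1}
$$
where $\gamma=\frac2\pi\int_0^\pi\frac{\sin t}{t}\,dt=1.1789\ldots$ is the Wilbraham–Gibbs constant. The crossing therefore occurs at a degree close to $\log n$. For all degrees, we express $\mathrm{df}_{\rm R}$, up to a power of $n$, through the partial autocorrelations of one moving average process. This yields an explicit growth rate that joins $e^{2s}$ to the rate $4^n$ of polynomial interpolation.

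Several tools are borrowed. Spectral factorization was applied to half-line splines by Bejancu (2000). The angle between past and future comes from Helson and Szegő (1960), and the mixture representation of equilibrium measures from Buyarov and Rakhmanov (1999).

Section 2 reviews spline interpolation in the frequency domain. Section 3 treats moderate degrees. Section 4 treats arbitrary degrees and locates the crossing, and Section 5 concludes. The longer proofs are in the appendix.

## 2 Spline Interpolation in the Frequency Domain

Let $2\le s\le n$ and $N=n-1$. We rescale the design to $0,1,\ldots,N$. The natural spline of degree $2s-1$ is the interpolant $g$ that minimizes $\int(g^{(s)})^2$. Write $\mathbf h(x)=(h_0(x),\ldots,h_N(x))^\top$ for its hat vector at $x$. Unless noted otherwise, the test point is uniform on $[0,N]$, so that
$$
\mathrm{df}_{\rm R}=\frac n2(1+V),\qquad V=\frac1N\int_0^N\|\mathbf h(x)\|^2dx .
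$$
The omitted case $s=1$ is linear interpolation, with $V=2/3$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

Put $z=e^{i\omega}$ and $z^x=e^{i\omega x}$ for $|\omega|<\pi$. For functions on the unit circle, $\|\cdot\|$ is the norm of $L^2(d\omega/2\pi)$, and a subscript indicates a weight. The polynomial $P_x(z)=\sum_jh_j(x)z^j$ satisfies $\|P_x\|=\|\mathbf h(x)\|$. Define
$$
f(\omega)=\sum_{k\in\mathbb Z}(\omega+2\pi k)^{-2s},\qquad p_k=\frac{(\omega+2\pi k)^{-2s}}{f(\omega)},\qquad E_x=\sum_kp_k\,e^{i(\omega+2\pi k)x}.
$$
The function $E_x$ is the analogue of $P_x$ for the infinite lattice, and $|E_x|\le1$. Let $B$ be the centered B-spline of degree $2s-1$. Poisson summation gives
$$
\Pi(z):=\sum_jB(j)z^j=|1-z|^{2s}f(\omega),\qquad E_x(z)=\frac{\sum_jB(x-j)z^j}{\Pi(z)}.\tag{2.1}
$$

We use two classical facts.

- **S1** (Schoenberg, 1964). Among all weights that reproduce polynomials of degree below $s$ at $x$, the vector $\mathbf h(x)$ uniquely minimizes $\sup\{|g(x)-\sum_jh_jg(j)|:\int(g^{(s)})^2\le1\}$.
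- **S2** (Schoenberg, 1973). The zeros of $\Pi$ are simple and negative. Hence $\Pi(z)=\theta(z)\theta(1/z)$, where $\theta(z)=\theta(0)\prod_{k=1}^{s-1}(1+t_kz)$, $\theta(0)>0$, and the $t_k\in(0,1)$ are distinct.

Call a polynomial $P$ of degree at most $N$ *admissible* if $z^x-P(z)$ vanishes to order $s$ at $z=1$. The admissible polynomials form a translate of $(1-z)^s\mathcal P_{n-s}$, where $\mathcal P_d$ denotes the polynomials of degree below $d$.

**Proposition 2.1.** *The polynomial $P_x$ minimizes $\|E_x-P\|_f$ over admissible $P$. Moreover, for every $g$ and $x$,*
$$
\|g\|\le\pi^s\|g\|_f,\qquad \pi^s\|E_x-z^x\|_f\le\frac{2}{\sqrt{2s-1}}.\tag{2.2}
$$

*Proof.* By Plancherel's theorem, the square of the supremum in S1 is $\frac1{2\pi}\int_{\mathbb R}|e^{i\omega x}-P(e^{i\omega})|^2\omega^{-2s}d\omega$. Folding the integral onto $(-\pi,\pi)$ gives $\|E_x-P\|_f^2$ plus a term free of $P$. By conjugation symmetry, allowing complex coefficients does not change the minimizer.

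The first inequality follows from $f\ge\pi^{-2s}$. For the second, $|E_x-z^x|\le2(1-p_0)$ implies $|E_x-z^x|^2f\le4\sum_{k\ne0}(\omega+2\pi k)^{-2s}$, whose mean is $4\pi^{-2s}/(2s-1)$. ∎

## 3 Splines of Moderate Degree

In this section, limits are taken as
$$
s\to\infty,\qquad n\ge3s\log s,\tag{3.1}
$$
uniformly in $n$, unless noted otherwise.

### 3.1 Predictive Degrees of Freedom

The value of $V$ for the infinite lattice is
$$
c_s=\int_0^1\|E_x\|^2dx=\frac1{2\pi}\int_{-\pi}^\pi\sum_kp_k^2\,d\omega<1.
$$
Any excess of $\mathrm{df}_{\rm R}$ over $n$ must therefore come from the ends of the design. The next theorem measures both effects.

**Theorem 3.1.** *For fixed $s$, $V=c_s+O(1/n)$ as $n\to\infty$. Under (3.1),*
$$
1-c_s\sim\frac1{4s},\qquad \frac N2\,(V-c_s)\sim\frac{\pi\,e^{2s}}{32\gamma^2s^3\log^3s}.
$$
*In particular, (1.1) holds.*

### 3.2 The Boundary Layer

The region in which noise is amplified has a sharp edge.

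**Theorem 3.2.** *Assume (3.1), with $s$ sufficiently large. Let $a_s=\frac2{\pi^2}s\log s+C_0s$, where $C_0$ is a suitable absolute constant, and let $\bar x=\min(x,N-x)$.*

*(i) If $\bar x\ge a_s$, then $\|\mathbf h(x)\|=1+O(s^{-1/2})$ and $\|P_x-E_x\|\le Cs^{1/2}e^{-\bar x/s}$.*

*(ii) Fix $0<\varepsilon<2/\pi^2$. If $0\le\bar x\le(\frac2{\pi^2}-\varepsilon)s\log s$, then $\|\mathbf h(x)\|\ge|\sin\pi x|\exp(s^\varepsilon)-C$.*

**Remark 3.1** (Extending the design). Suppose that $n\ge5s\log s$ and that the test point is uniform on $[j,N-j]$, with $j=\lceil2s\log s\rceil$. Part (i) gives $\|P_x-E_x\|=O(s^{-3/2})$ on this interval, so $\mathrm{df}_{\rm R}=n-(1+o(1))n/(8s)$. Thus a grid that extends $j$ points beyond each end of the test interval keeps $\mathrm{df}_{\rm R}<n$ up to degrees of order $n/\log n$.

### 3.3 Bias

The boundary also affects the bias. Consider a sinusoidal mean function sampled at $2\pi/\omega$ points per wavelength.

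**Theorem 3.3.** *Fix $0<\omega<\pi$. Under (3.1),*
$$
\max_{0\le x\le N}\Big|e^{i\omega x}-\sum_jh_j(x)e^{i\omega j}\Big|\sim\frac{(e\omega/\pi)^s}{e\gamma\,s\log s}.
$$

The error tends to zero exactly when there are at least $2e\approx5.44$ points per wavelength. The corresponding threshold is 2 for splines on the infinite lattice (Schoenberg, 1973) and 6 for polynomials (Trefethen and Weideman, 1991).

## 4 Splines of Arbitrary Degree

When $s$ is comparable to $n$, the two ends interact and need to be treated together.

### 4.1 Finite Sample Bounds

Let $\Phi_k$ be the monic orthogonal polynomials on the unit circle for the weight $\Pi$, and let $r_k=|\Phi_k(0)|<1$ for $k\ge1$. These are the absolute partial autocorrelations of the moving average process with autocovariances $B(j)$. Define
$$
A_{n,s}=2^s\prod_{k=1}^{n-s}(1+r_k).
$$

**Theorem 4.1.** *For all $2\le s\le n$,*
$$
c\,n^{-7}A_{n,s}^2\le V\le\max_{0\le x\le N}\|\mathbf h(x)\|^2\le Cn^4A_{n,s}^2,\qquad 2^s\le A_{n,s}\le e^s .
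$$

### 4.2 Asymptotics

For $0\le\kappa<1$, let
$$
R(\kappa)=\frac2\pi\int_0^{\pi/2}\frac{\tan\psi}{\psi}\,d\vartheta,\qquad \psi=\arcsin(\kappa\sin\vartheta).
$$
This function increases strictly from 1 to $\infty$. Write $\kappa(v)$ for its inverse, and set
$$
\Lambda(\tau)=\log2+\int_1^\tau\log\Big(1+\sqrt{1-\kappa(v)^2}\Big)\,dv,\qquad 1\le\tau\le\infty.
$$

**Theorem 4.2.** *The function $\Lambda$ increases from $\Lambda(1)=\log2$ to $\Lambda(\infty)=1$. As $s\to\infty$, uniformly in $n\ge s$, we have $\log A_{n,s}=s\Lambda(n/s)+o(s)$. Consequently,*
$$
\log\mathrm{df}_{\rm R}=2s\,\Lambda(n/s)+o(s)+O(\log n).
$$

**Remark 4.1** (Lebesgue constants). Since $\|\mathbf h\|\le\|\mathbf h\|_1\le\sqrt n\|\mathbf h\|$, the logarithm of the Lebesgue constant of natural spline interpolation is $s\Lambda(n/s)+o(s)+O(\log n)$.

### 4.3 The Critical Degree

We can now answer the question posed in the introduction. Let
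$$
T_n=\log n+2\log\log n+3\log\log\log n+\log(\gamma^2/\pi).
$$

**Theorem 4.3.** *Fix $\varepsilon>0$. For all sufficiently large $n$ and all $1\le s\le n$,*
$$
\mathrm{df}_{\rm R}<n\ \text{ if }2s\le T_n-\varepsilon,\qquad \mathrm{df}_{\rm R}>n\ \text{ if }2s\ge T_n+\varepsilon .
$$

*Proof.* Suppose the claim fails along a sequence with $n\to\infty$. After passing to a subsequence, there are three cases.

If $s$ is constant, then $V\to c_s<1$. If $s>\log^2n$, then $V\ge cn^{-7}4^s\to\infty$ by Theorem 4.1. Both agree with the claim.

Otherwise $s\to\infty$ with $s\le\log^2n$, and (1.1) applies. The ratio of its last two terms is asymptotic to $\pi e^{2s}/(4\gamma^2ns^2\log^3s)$. This expression increases in $s$ for large $s$, and it tends to $e^{\pm\varepsilon}$ at $2s=T_n\pm\varepsilon$. So the claim holds in this case too. ∎

The convergence is slow, and $T_n$ is not a good approximation for small samples. At $n=21$ it gives a degree near 4, below the crossing observed by Luan, Lee and Zhu (2021).

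## 5 Conclusion and Discussion

On an equally spaced design, a spline of degree $2s-1$ saves about $n/(8s)$ degrees of freedom by averaging in the interior. It pays a cost at the ends that is exponential in $s$, and the two balance at a degree close to $\log n$. Extending the grid beyond the test interval removes this cost over a much larger range of degrees.

Some questions remain. When $3s\log s>n$, we have found the exponential rate but not the prefactor. We have also not proved that $\mathrm{df}_{\rm R}$ increases with $s$ for every finite $n$. Finally, one may ask whether every degree admits a design inside the test interval with $\mathrm{df}_{\rm R}\le n$. This holds for $s=1$, and for $s=n$ by a theorem of Fejér (1932).

## A Proofs

### A.1 The Spectral Factor

Define
$$
\varphi(z)=\frac{\theta(z)}{(1-z)^s},\qquad b(z)=\prod_{k=1}^{s-1}\frac{z+t_k}{1+t_kz}=\frac{z^{s-1}\theta(1/z)}{\theta(z)} .
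$$
On the unit circle, $|\varphi|^2=f$ and $|b|=1$. For $a\ge0$, put
$$
m(a)=\pi^s\int_0^1t^a\varphi(-t)\,dt,\qquad S(a)^2=\sum_{j\ge0}m(a+j)^2 .
$$
Both $m$ and $S$ are positive and decreasing.

**Lemma A.1.** *For a suitable $C_0$ in the definition of $a_s$, the following hold.*

*(i) $S(a)\le Cs^{-1/2}$ for $a\ge a_s$.*

*(ii) As $s\to\infty$, $m(a)\sim\Gamma(1+a)e^s(\gamma s)^{-1-a}$ uniformly on $[0,3]$, and $S(a)\le Cm(a)$ on $[0,2]$.*

*(iii) For fixed $0<\varepsilon<2/\pi^2$ and large $s$, $m(a)\ge s^{-1}\exp(s^{2\varepsilon})$ when $a\le(\frac2{\pi^2}-\varepsilon)s\log s$.*

*(iv) With $\rho=e^{-1/s}$, all $t_k<\rho$, and $1/|b|\le Cs^{4/\pi^2}$ on $|z|=\rho$.*

*Proof.* On the circle, write $\frac12\log f=-s\log|\omega|+\eta$, where
$$
\eta=\tfrac12\log\Big(1+\sum_{k\ne0}\Big(\frac{\omega}{\omega+2\pi k}\Big)^{2s}\Big).
$$
This function increases with $|\omega|$, and $0\le\eta\le C(|\omega|/\pi)^{2s}$. Extend $\eta$ harmonically to a function of $z$ in the disc, and let $u$ be the Poisson integral of $\log(\pi/|\omega|)$. Since $\log|\varphi|$ is the Poisson integral of its boundary values,
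$$
\pi^s|\varphi(z)|=\exp\{su(z)+\eta(z)\}.\tag{A.1}
$$
Here $0\le\eta\le C$, and $\eta(z)=O(1/s)$ for $|z|\le1/2$.

We need three properties of $u$. First, its first two Fourier coefficients give $u(-t)=1-\gamma t+O(t^2)$. Second, $u(-t)$ decreases strictly on $[0,1)$. Indeed, it is the mean of the boundary function composed with $\zeta\mapsto(\zeta-t)/(1-t\zeta)$, and this map moves points of the circle toward $-1$ as $t$ grows. Third,
$$
u(-e^{-y})=\frac2{\pi^2}\,y\log\frac1y+O(y),\qquad0<y\le1.\tag{A.2}
$$
To see this, let $\vartheta$ be the angle measured from $-1$. The Poisson kernel is $y/(\pi(y^2+\vartheta^2))+O(y)$. The boundary function is integrable and equals $|\vartheta|/\pi+O(\vartheta^2)$ for $|\vartheta|\le1$. Integrating the product gives (A.2).

(i) Use (A.2) and $sy\log(1/y)\le sy\log s+1$ for $y\le1$, and use $u(-e^{-y})\le1$ for $y>1$. For large enough $C_0$ this gives $su(-e^{-y})\le(a_s-s)y+1$ for all $y>0$. Substituting $t=e^{-y}$, we get $m(a)\le C/(a-a_s+s)$ for $a\ge a_s$. Now sum the squares.

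(ii) The first claim is Laplace's method at $t=0$, applied to (A.1). By (i) and monotonicity,
$$
S(a)^2\le m(a)^2+(a_s+1)\,m(a+1)^2+C,\tag{A.3}
$$
which gives the second claim.

(iii) For $s^{2\varepsilon-1}\le y\le2s^{2\varepsilon-1}$ and large $s$, (A.2) gives
$$
su(-e^{-y})-(a+1)y\ge sy\{\varepsilon(1-4/\pi^2)\log s-C\}\ge s^{2\varepsilon}.
$$
Exponentiate and integrate over this range.

(iv) We have $f(\pi+iy)=2\sum_{k\ge0}\operatorname{Re}\,((2k+1)\pi+iy)^{-2s}$. For $0\le y\le1/s$, each power has argument at most $2/\pi$ in absolute value. Hence $f(\pi+iy)\ge c\pi^{-2s}$.

By analytic continuation of (2.1), $\Pi(-t)=t^{-s}(1+t)^{2s}f(\pi+iy)$ for $t=e^{-y}$. So $\Pi$ has no zero in $[-1,-\rho]$. On $|z|=\rho$, each factor of $b$ has its smallest modulus at $z=-\rho$. By (A.1) and (A.2),
$$
\frac1{|b(-\rho)|}=\frac{\rho\,\varphi(-\rho)^2}{f(\pi+i/s)}\le Ce^{2su(-\rho)}\le Cs^{4/\pi^2}.\qquad∎
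$$

### A.2 The Contributions of the Two Ends

Let $H^2$ be the Hardy space, $\mathcal L$ its orthogonal complement in $L^2$, and $\mathsf P$ the projection onto $\mathcal L$. Let $\mathcal K\subset\mathcal L$ be the span of the functions $1/(z+t_k)$.

For $g\in H^2$ and an integer $j\ge0$, $\mathsf P(z^jg/b)$ is the sum of the principal parts of $z^jg/b$ in the disc. It therefore lies in $\mathcal K$. We claim that
$$
\|\mathsf P(z^jg/b)\|\le\delta_j\|g\|,\qquad\delta_j:=Cs^{4/\pi^2}e^{-j/s}.\tag{A.4}
$$
Indeed, for $\ell\in\mathcal L$ the conjugate $\bar\ell$ extends to an $H^2$ function. The mean of $z^jg\bar\ell/b$ over the unit circle equals its mean over $|z|=\rho$. Lemma A.1(iv) and the Cauchy–Schwarz inequality give (A.4).

The functions $\frac{\sqrt{1-t_k^2}}{z+t_k}\prod_{j<k}\frac{1+t_jz}{z+t_j}$ form an orthonormal basis of $\mathcal K$. Thus, for fixed $|\omega|<\pi$,
$$
|\ell(e^{i\omega})|\le C_\omega\sqrt s\,\|\ell\|,\qquad\ell\in\mathcal K.\tag{A.5}
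$$

For $x\ge0$, let $\ell_x$ be the sum of the principal parts of $\varphi E_x$ in the open disc, and let $\lambda(x)=\pi^s\|\ell_x\|$. By (2.1), $E_x$ has no pole at 0 and $E_{x+1}=zE_x$. Hence $\ell_x\in\mathcal K$ and $\ell_{x+j}=\mathsf P(z^j\ell_x)$.

**Lemma A.2.** *For $x\ge0$, define*
$$
\tilde\ell_x(z)=-\frac{\sin\pi x}{\pi}\int_0^1\frac{t^x\varphi(-t)}{z+t}\,dt=-\frac{\sin\pi x}{\pi^{s+1}}\sum_{j\ge0}(-1)^jm(x+j)z^{-j-1}.
$$
*Then $\pi^s\|\ell_x-\tilde\ell_x\|\le Cs^{-1/2}$, and so $\lambda(x)\le|\sin\pi x|\,S(x)+Cs^{-1/2}$. For $x\ge a_s$,*
$$
\lambda(x)\le C\min\{s^{-1/2},\,s^{1/2}e^{-x/s}\}.\tag{A.6}
$$

*Proof.* Let $P$ be the Taylor polynomial of $z^x$ at 1 of degree $s-1$. The rational function $\varphi(E_x-P)$ has no pole on the circle, so its projection onto $\mathcal L$ is $\ell_x$.

The function $\varphi(z^x-P)$ is bounded and analytic in the disc slit along $[-1,0]$. Its jump across the slit at $-t$ is $2i\sin(\pi x)t^x\varphi(-t)$. Collapsing the circle onto the slit shows that its negative Fourier coefficients are those of $\tilde\ell_x$. The first claim now follows from (2.2).

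Lemma A.1(i) gives the first bound in (A.6). For the second, write $x=x_0+j$ with $a_s\le x_0<a_s+1$, and apply (A.4) to $g=b\ell_{x_0}$. This gives $\lambda(x)\le Cs^{6/\pi^2-1/2}e^{-x/s}$. ∎

Let $e_x=\varphi(E_x-P_x)$, so that $P_x=E_x-e_x/\varphi$ and $\mathsf Pe_x=\ell_x$.

**Lemma A.3.** *If $\delta_N\le1/2$, then for $0\le x\le N$,*
$$
\pi^s\|e_x-\ell_x\|\le2\delta_N\lambda(x)+2\lambda(N-x).
$$
*For fixed $|\omega|<\pi$, the same bound multiplied by $C_\omega\sqrt s$ holds for $\pi^s|(e_x-\ell_x)(e^{i\omega})|$.*

*Proof.* Define
$$
(\mathsf Jg)(z)=z^N\frac{\varphi(z)}{\varphi(1/z)}\,g(1/z)=(-1)^s\frac{z^{N-1}g(1/z)}{b(z)}.
$$
This is a unitary involution, and the symmetry of the design gives $\mathsf Je_x=e_{N-x}$. Put $\mathcal R=\mathsf J\mathcal L=z^Nb^{-1}H^2$. By (A.4), $\mathsf P$ maps $\mathcal R$ into $\mathcal K$ with norm at most $\delta_N$. In particular, $\mathcal L+\mathcal R$ is closed.

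We have $\mathcal L^\perp=\theta H^2$ and $\mathcal R^\perp=\{\theta(z)z^{N-s}g(1/z):g\in H^2\}$. Their intersection is $\theta\mathcal P_{n-s}$, to which $e_x$ is orthogonal by Proposition 2.1. Thus $e_x=v+w$ with $v\in\mathcal L$ and $w\in\mathcal R$.

Applying $\mathsf P$ to $e_x$ and to $\mathsf Je_x$ gives
$$
v=\ell_x-\mathsf Pw,\qquad \mathsf Jw=\ell_{N-x}-\mathsf P\mathsf Jv .
$$
So $v-\ell_x$ and $\mathsf Jw$ lie in $\mathcal K$. Also $\|v-\ell_x\|\le\delta_N\|w\|$ and $\|w\|\le\|\ell_{N-x}\|+\delta_N\|\ell_x\|+\delta_N^2\|w\|$. Therefore
$$
\|v-\ell_x\|+\|w\|\le\frac{\delta_N\|\ell_x\|+\|\ell_{N-x}\|}{1-\delta_N}.
$$
This proves the first claim. The second follows from (A.5), since $|w(z)|=|(\mathsf Jw)(1/z)|$. ∎

Since $1/|\varphi|\le\pi^s$ on the circle, the lemma implies
$$
\|P_x-E_x\|\le2\lambda(x)+2\lambda(N-x).\tag{A.7}
$$

Now assume (3.1), with $s$ large. Then $\delta_N\le Cs^{4/\pi^2-3}\le Cs^{-5/2}$ and $a_s\le N/2$. The function $\ell_x$ is its $z^{-1}$ term plus $z^{-1}\ell_{x+1}$. For every $x\ge0$, Lemmas A.1(ii) and A.2 give $\lambda(x)\le Ce^s/s$ and $\lambda(x+1)\le Ce^s/s^2$. Combining these with Lemmas A.2 and A.3 and with (A.5), we obtain for $0\le x\le N/2$
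$$
\pi^se_x=-\frac{\sin\pi x}{\pi}\,m(x)\,z^{-1}+\Delta_x,\qquad\|\Delta_x\|\le\frac{Ce^s}{s^2},\qquad|\Delta_x(e^{i\omega})|\le\frac{C_\omega e^s}{s^{3/2}}.\tag{A.8}
$$

### A.3 Proof of Theorem 3.1

By symmetry and the periodicity of $\|E_x\|$ in $x$,
$$
\frac N2(V-c_s)=\int_0^{N/2}\big(\|P_x\|^2-\|E_x\|^2\big)\,dx.\tag{A.9}
$$
By (A.6) and (A.7), the range $[a_s,N/2]$ contributes $O(s^{3/2})$. For fixed $s$, we have $\delta_N\to0$, and the integrand on $[0,a_s]$ stays bounded as $n\to\infty$. This proves the first claim.

Next substitute $\omega=\pi(1-v/(2s))$. As $s\to\infty$, $\pi^{2s}f\to2\cosh v$ and $1-\sum_kp_k^2\to1/(2\cosh^2v)$. Both $1/(\pi^{2s}f)$ and $1-\sum_kp_k^2$ are at most $C(\omega/\pi)^{2s}\le Ce^{-v}$. Dominated convergence gives
$$
1-c_s\sim\frac1{2s}\int_0^\infty\frac{dv}{2\cosh^2v}=\frac1{4s},\qquad \pi^{-2s}\|1/\varphi\|^2\sim\frac1{2s}\int_0^\infty\frac{dv}{2\cosh v}=\frac{\pi}{8s}.
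$$

On $[2,a_s]$, (A.7) and the bound $S(2)\le Ce^ss^{-3}$ give $\|P_x\|\le Ce^ss^{-3}$. This range contributes $O(e^{2s}s^{-5}\log s)$ to (A.9).

On $[0,2]$, (A.8) and Lemma A.1(ii) give, uniformly,
$$
\|P_x\|=(1+o(1))\sqrt{\frac{\pi}{8s}}\;\frac{|\sin\pi x|}{\pi}\,\frac{\Gamma(1+x)\,e^s}{(\gamma s)^{1+x}}+O(e^ss^{-2}).
$$
By Laplace's method at $x=0$,
$$
\int_0^2\frac{\sin^2\pi x}{\pi^2}\,\Gamma(1+x)^2(\gamma s)^{-2x}dx\sim\frac1{4\log^3s}.
$$
The main term thus has $L^2[0,2]$ norm of order $e^s(s\log s)^{-3/2}$, which dominates the error. Its squared norm is asymptotic to $\pi e^{2s}/(32\gamma^2s^3\log^3s)$, which dominates the other contributions to (A.9). ∎

### A.4 Proof of Theorem 3.2

Part (i) follows from (A.6), (A.7) and the bound $\|E_x-z^x\|\le Cs^{-1/2}$ given by (2.2).

For (ii), assume by symmetry that $x=\bar x$. For $\pi-2/s\le\omega\le\pi-1/s$ and $0\le t\le1$, we have $1/|\varphi(e^{i\omega})|\ge c\pi^s$ and
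$$
-\operatorname{Im}\frac1{e^{i\omega}+t}=\frac{\sin\omega}{|e^{i\omega}+t|^2}\ge\frac cs.
$$
Hence $\|\tilde\ell_x/\varphi\|\ge cs^{-3/2}|\sin\pi x|\,m(x)$. By (A.3) and Lemma A.1(iii), $S(x)\le C\sqrt{a_s}\,m(x)$. Lemmas A.2 and A.3 now give
$$
\|P_x\|\ge|\sin\pi x|\,m(x)\big(cs^{-3/2}-C\delta_N\sqrt{a_s}\big)-C .
$$
Since $\delta_N\sqrt{a_s}=o(s^{-3/2})$, Lemma A.1(iii) completes the proof. ∎

### A.5 Proof of Theorem 3.3

By symmetry, it suffices to consider $x\le N/2$. The error is $(z^x-E_x)+e_x/\varphi$, evaluated at $z=e^{i\omega}$. The first term is at most $2(1-p_0)\le C(\omega/\pi)^{2s}$ in modulus, which is negligible. For the second, $1/|\varphi(e^{i\omega})|\sim\omega^s$.

For $x\ge1$ we have $m(x)\le Ce^s/s^2$. So (A.8) and Lemma A.1(ii) give
$$
\max_{0\le x\le N/2}\pi^s|e_x(e^{i\omega})|\sim\frac{e^s}{\gamma s}\max_{0\le x\le1}\frac{\sin\pi x}{\pi}\,\Gamma(1+x)(\gamma s)^{-x}\sim\frac{e^s}{e\gamma s\log s}.\qquad∎
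$$

### A.6 Proof of Theorem 4.1

*Step 1: positivity.* By S2, the Toeplitz matrix $(B(j-i))$ is a product of nonnegative bidiagonal matrices, so all its minors are nonnegative. The determinant formula for $\Phi_k$ gives
$$
(-1)^k\Phi_k(0)=\frac{\det(B(j-i+1))_{i,j=1}^k}{\det(B(j-i))_{i,j=1}^k}\ge0 .
$$
Put $w=-z$, $F_k(w)=(-1)^k\Phi_k(-w)$ and $F_k^*(w)=w^kF_k(1/w)$. The $F_k$ are the monic orthogonal polynomials for the weight $\Pi(-w)$, whose inner product we denote by $[\cdot,\cdot]$.

We use the following standard facts (Simon, 2005). The zeros of $F_k$ lie in the disc. The polynomial $F_k^*$ is orthogonal to $w,\ldots,w^k$, and $F_k^*(w)\to\theta(0)/\theta(-w)$ for $|w|<1$. Szegő's recursion reads
$$
F_{k+1}=wF_k+r_{k+1}F_k^*,\qquad F_{k+1}^*=F_k^*+r_{k+1}wF_k.\tag{A.10}
$$
Thus $F_k$ has nonnegative coefficients, $F_k(1)=\prod_{j\le k}(1+r_j)$, and $F_k^*(t)$ is nondecreasing in $k$ for $t\ge0$. So $F_k^*(t)\le\theta(0)/\theta(-t)$ on $[0,1)$, and by continuity at $t=1$. By (A.1),
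$$
2^s\le A_{n,s}\le\varphi(0)/\varphi(-1)=e^{s+\eta(0)-\eta(-1)}\le e^s .
$$

*Step 2: adding one point.* For $M\ge s$, let $\tilde P^{M}_x$ minimize $\|z^x-P\|_f$ over admissible polynomials of degree below $M$. Projection is a contraction, so (2.2) gives
$$
\|P_x-\tilde P_x^n\|\le2.\tag{A.11}
$$
Let $k=M-s$ and $\Psi_M(z)=(1-z)^sF_k(-z)$. Then
$$
\tilde P_x^{M+1}-\tilde P_x^M=\alpha_M(x)\Psi_M,\qquad\alpha_M(x)=\langle z^x-P,\Psi_M\rangle_f/\|\Psi_M\|_f^2,
$$
where $P$ is any admissible polynomial of degree below $M$.

Take $P$ to be the Taylor polynomial of $z^x$ at 1 of degree $M-1$, and let $q=(1-z)^M$. For $0\le x<M$, collapse the contour in Cauchy's remainder formula onto the negative axis. This gives
$$
z^x-P(z)=-\frac{\sin\pi x}{\pi}\int_0^\infty\frac{t^x\,q(z)}{q(-t)(z+t)}\,dt .
$$
By Fubini's theorem,
$$
\alpha_M(x)=-\frac{\sin\pi x}{\pi}\int_0^\infty t^xK_M(t)\,dt,\qquad K_M(t)=\frac{\langle q/(z+t),\Psi_M\rangle_f}{q(-t)\,\|\Psi_M\|_f^2}.\tag{A.12}
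$$
For $t\ne1$, the value $K_M(t)$ is the same for every $q$ of degree at most $M$ that is divisible by $(1-z)^s$ and has $q(-t)\ne0$. Indeed, changing $q$ alters $q(z)/(q(-t)(z+t))$ by an element of $(1-z)^s\mathcal P_k$, which is orthogonal to $\Psi_M$.

*Step 3: the upper bound.* The function $|\Psi_M|^2f$ is a nonnegative trigonometric polynomial of degree below $M$. It is therefore at most $2M$ times its mean. In (A.12), choose $q=\Psi_M$ for $t>1$ and $q=(1-z)^sF_k^*(-z)$ for $t<1$. In both cases $|q|=|\Psi_M|$ on the circle and $q(-t)\ge\max(1,t^M)$. Hence, for $0\le x\le M-1$,
$$
|\alpha_M(x)|\le CM\int_0^\infty\int_{-\pi}^\pi\frac{\min(1,1/t)}{|e^{i\omega}+t|}\,d\omega\,dt\le CM .
$$

Given $x\in[0,N]$, start with $s$ consecutive design points whose range contains $x$. The only admissible weights on them are the Lagrange weights. These are bounded in absolute value by $\binom{s-1}{j}$, $0\le j<s$, so their norm is at most $2^s$.

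Now add the remaining points one at a time, keeping the block consecutive. After a translation and possibly a reflection, each addition is of the form in Step 2 with $0\le x\le M-1$. Since $\|\Psi_M\|\le\Psi_M(-1)\le A_{n,s}$, we obtain $\|\tilde P_x^n\|\le Cn^2A_{n,s}$. The upper bound follows from (A.11).

*Step 4: the lower bound.* For $t>1$, the choice $q=\Psi_M$ shows that $K_M(t)>0$, because $\operatorname{Re}\,(z+t)^{-1}>0$. For $0<t<1$, the choice $q=(1-z)^s$ gives
$$
K_M(t)=\frac{G_k}{(1+t)^s[F_k,F_k]},\qquad G_k:=\Big[\frac1{t-w},F_k\Big].
$$
Let $G_k^*=[w/(w-t),F_k^*]$. Pairing the first identity in (A.10) with $w/(w-t)$ yields
$$
G_k=r_{k+1}G_k^*+tG_{k+1}.
$$
The polynomial $w(F_k^*(w)-F_k^*(t))/(w-t)$ is orthogonal to $F_k^*$, and $\operatorname{Re}\,w/(w-t)\ge\frac12$ on the circle. Therefore
$$
G_k^*=\frac1{F_k^*(t)}\Big[\frac{wF_k^*}{w-t},F_k^*\Big]\ge\frac{[F_k,F_k]}{2(1+t)^k}.
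$$
For fixed $t$, the sequence $G_k$ is bounded. Iterating its recursion therefore gives $G_k\ge r_{k+1}G_k^*$, so $K_M(t)\ge\frac12r_{k+1}(1+t)^{-M}$.

Let $\frac14\le x\le\frac34$. Restricting (A.12) to $t\le1/n$ gives $-\alpha_M(x)\ge cr_{k+1}/n^2$ for $s\le M<n$. Also $\tilde P_x^s=\sum_{j<s}\binom xj(z-1)^j$, with $(-1)^{j-1}\binom xj\ge c/n^2$ for $1\le j<s$. Evaluating at $z=-1$, we find
$$
1-\tilde P_x^n(-1)\ge\frac c{n^2}\Big(2^s-2+2^s\sum_{k=0}^{n-s-1}r_{k+1}F_k(1)\Big)=\frac c{n^2}(A_{n,s}-2).
$$
Finally, $|\tilde P_x^n(-1)|\le\sqrt n\,(\|P_x\|+2)$ by (A.11), and $\|P_x\|\ge n^{-1/2}$ because $P_x(1)=1$. Thus $A_{n,s}\le Cn^3\|P_x\|$ on $[\frac14,\frac34]$. Integrating the square gives $V\ge cn^{-7}A_{n,s}^2$. ∎

### A.7 Proof of Theorem 4.2

Let $\sigma=|\sin(\omega/2)|$ and $Q=\log(|\omega|/|1-z|)=\log(\arcsin\sigma/\sigma)$. By Section A.1, $\Pi=\exp(-2sQ+O(1))$ uniformly on the circle.

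*Step 1: a mixture representation of $Q$.* Let $\nu_\kappa$ be the law of $\exp(2i\arcsin(\kappa\sin\vartheta))$ for $\vartheta$ uniform on $(-\pi/2,\pi/2)$. Pairing conjugate points gives, for $z$ on the circle,
$$
\int\log|z-\zeta|\,d\nu_\kappa(\zeta)=\frac1\pi\int_{-\pi/2}^{\pi/2}\log|2(\sigma-\kappa\sin\vartheta)|\,d\vartheta=\log\kappa+g_\kappa(z),\tag{A.13}
$$
where $g_\kappa=\operatorname{arccosh}\max(1,\sigma/\kappa)$. We claim that
$$
Q=\int_1^\infty g_{\kappa(v)}\,dv.\tag{A.14}
$$

To prove this, expand $Q=\sum_{j\ge1}q_j\sigma^{2j}$ for $\sigma<1$. With $\psi=\arcsin\sigma$, we have $\tan\psi/\psi=1+\sigma\,dQ/d\sigma$. Writing $W_j=\int_0^{\pi/2}\sin^j\vartheta\,d\vartheta$, we get
$$
R(\kappa)=1+\sum_{j\ge1}\frac{4j}{\pi}W_{2j}\,q_j\kappa^{2j},\qquad\int_0^\sigma\operatorname{arccosh}(\sigma/\kappa)\,d(\kappa^{2j})=W_{2j-1}\sigma^{2j}.
$$
Since $W_{2j}W_{2j-1}=\pi/(4j)$, (A.14) follows for $\sigma<1$. Monotone convergence extends it to $\sigma=1$.

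The left side of (A.13) has mean zero on the circle and equals $\log(1+\sqrt{1-\kappa^2})$ at $z=-1$. Hence (A.14) gives
$$
\Lambda(\infty)-\log2=Q\big|_{\omega=\pi}-\frac1{2\pi}\int_{-\pi}^\pi Q\,d\omega=\log\frac\pi2-(\log\pi-1).
$$
Thus $\Lambda(\infty)=1$.

*Step 2: the case $n/s\to\tau\in(1,\infty)$.* Put $d=n-s$ and
$$
\mu=\int_1^\tau\nu_{\kappa(v)}\,dv,\qquad U(z)=\int\log|z-\zeta|\,d\mu(\zeta),\qquad D=\int_1^\tau\log\kappa(v)\,dv.
$$
The constant $D$ is finite, since $R(\kappa)=1+\kappa^2/6+O(\kappa^4)$. The measure $\mu$ has mass $\tau-1$ and is carried by the arc $I=\{\sigma\le\kappa(\tau)\}$, which excludes $-1$. By (A.13) and (A.14), $U-Q\le D$ on the circle, with equality on $I$.

Choose monic polynomials $X_d$ of degree $d$, with zeros in $I$, whose zero counting measures divided by $s$ converge weakly to $\mu$. The kernel $\log|z-\zeta|$ is upper semicontinuous, and it is continuous on $I$ when $z=-1$. Therefore
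$$
\limsup\frac1s\log\|X_d\|_\Pi\le D,\qquad\frac1s\log|X_d(-1)|\to U(-1).\tag{A.15}
$$

Write $D_d=s^{-1}\log\|\Phi_d\|_\Pi$. Since $\Phi_d$ has the least norm among monic polynomials of degree $d$, we have $\limsup D_d\le D$. The trigonometric polynomial $|\Phi_d|^2\Pi$ is at most $2n$ times its mean. So, uniformly on $I$,
$$
\frac1s\log|\Phi_d(z)|\le\frac{d}{s(\tau-1)}\,U(z)+D_d-D+o(1).
$$

We now use the principle of domination (Saff and Totik, 1997, Theorem II.3.2). If $\mu'$ is a compactly supported positive measure of finite energy and mass $d$, and $X$ is a polynomial of degree at most $d$, then an inequality $\log|X(z)|\le\int\log|z-\zeta|\,d\mu'(\zeta)+\text{const}$ on the support of $\mu'$ holds in the whole plane. It applies here because $U$ is bounded on $I$. Letting $z\to\infty$ gives $D_d\to D$. Taking $z=-1$ then gives
$$
\limsup s^{-1}\log|\Phi_d(-1)|\le U(-1).
$$

For the reverse bound, $|\Phi_k(-1)|=F_k(1)$ is nondecreasing in $k$, and $\|\Phi_k\|_\Pi$ is nonincreasing. Expanding $X_d$ in the $\Phi_k$ and applying the Cauchy–Schwarz inequality, we get
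$$
\frac{|X_d(-1)|^2}{\|X_d\|_\Pi^2}\le\sum_{k=0}^d\frac{\Phi_k(-1)^2}{\|\Phi_k\|_\Pi^2}\le n\,\frac{\Phi_d(-1)^2}{\|\Phi_d\|_\Pi^2}.
$$
Together with (A.15) and $D_d\to D$, this shows that $s^{-1}\log|\Phi_d(-1)|\to U(-1)=\Lambda(\tau)-\log2$. Since $A_{n,s}=2^s|\Phi_d(-1)|$, we conclude that $s^{-1}\log A_{n,s}\to\Lambda(\tau)$.

*Step 3: the endpoints.* If $n/s\to1$, use $2^s\le A_{n,s}\le2^n$. If $n/s\to\infty$, monotonicity of $A_{n,s}$ in $n$ gives $\liminf s^{-1}\log A_{n,s}\ge\Lambda(\tau)$ for every finite $\tau$. Since $\Lambda(\infty)=1$ and $A_{n,s}\le e^s$, the limit is 1.

Uniformity in $n$ follows from the compactness of $[1,\infty]$ and the continuity of $\Lambda$. Theorem 4.1 then gives the formula for $\log\mathrm{df}_{\rm R}$. ∎
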